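# The Five-term Hybrid Conjugate Gradient Method Can Be Quadratically Slower than Fletcher–Reeves and Dai–Yuan at a Singular Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background and Objective:** The five-term hybrid conjugate gradient method of Adeleke and Osinuga converges globally under the Wolfe conditions. This study asks how far that theorem can be strengthened to a rate.

**Methodology:** The method is analysed with short steps, which stop when the slope first falls to a fraction of its initial value. The fraction may vary arbitrarily in $[\tau,\Lambda\tau]$, where $\tau$ is sufficiently small. A region is constructed from which no such line search can escape.

**Results:** Consider an isolated stationary point of a $C^4$ function that is a local minimizer with singular, nonzero Hessian. From an open set of starting points, the distance to it after $k$ short steps is at least $ck^{-1/2}$. Here $\Lambda$ is arbitrary if the nonzero eigenvalues coincide, and close to 1 otherwise. On a convex quartic family containing one of the method's own test problems, its worst-case objective error under Wolfe steps has exact order $k^{-2}$. On that family, the Fletcher–Reeves and Dai–Yuan methods attain $O(k^{-4})$ from every starting point, under every strong Wolfe line search with $\sigma\le0.01$.

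**Conclusion:** With the same arbitrarily accurate line search, the hybrid can need, in order of magnitude, at least the square of the iteration count of two of its components.

**Key words:** Hybrid conjugate gradient method, conjugate descent, singular minimizer, lower bound, Wolfe line search

## INTRODUCTION

A nonlinear conjugate gradient (CG) method minimizes a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1}$$

where $g_k=\nabla f(x_k)$. Write $f_k=f(x_k)$ and $G_k=\|g_k\|^2$. The Fletcher–Reeves[1], Dai–Yuan[2] and conjugate descent[3] parameters are

$$\beta_k^{FR}=\frac{G_k}{G_{k-1}},\qquad \beta_k^{DY}=\frac{G_k}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{CD}=\frac{G_k}{-d_{k-1}^Tg_{k-1}}.$$

The five-term hybrid (hAO) of Adeleke and Osinuga[4] is

$$\beta_k^{hAO}=\frac{w_kG_k}{\max\{G_{k-1},\ d_{k-1}^T(g_k-g_{k-1}),\ -d_{k-1}^Tg_{k-1}\}},\qquad w_k=1-\max\{0,\cos\angle(g_k,g_{k-1})\}. \tag{2}$$

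They obtain descent for every line search, and $\liminf\|g_k\|=0$ for Wolfe steps when the level set is bounded and the gradient is Lipschitz.

Their experiments contain an anomaly. On the Extended Tridiagonal-1 problem[5], whose minimizer is singular, hAO takes 4337–9353 iterations, while FR takes 49–93 and DY takes 269. This study proves that a gap of this kind can arise from Eq. 2 itself, even with a very accurate line search.

Section 2 reviews earlier work and describes the results. Section 3 gives the descent property and an upper bound. Section 4 proves the lower bound. Section 5 proves the separation from FR and DY, section 6 returns to the published data and section 7 concludes.

## OVERVIEW OF RELATED WORK AND NEW RESULTS

The factor $w_k$ is a truncated form of the one introduced by Wei *et al.*[6]. Jian *et al.*[7] combined it with the first two denominators in Eq. 2, and Adeleke and Osinuga added the third. The formula therefore has six branches. The sixth is CD, which is absent from the case analysis in [4] and is the branch followed by the slow runs below. Dai and Yuan[8] observed that steps which do not overshoot give $\beta^{CD}\le\beta^{FR}$, and used this to prove convergence of CD.

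Crowder and Wolfe[9] and Powell[10] showed that an incorrectly started CG method may converge only linearly on a quadratic. Nemirovski and Yudin[11] and Das Gupta *et al.*[12] gave specially constructed convex functions on which classical CG methods do no better than steepest descent. Powell[13] showed that FR can jam, which is a standard motivation for hybrids[14]. Complexity guarantees have been obtained by adding restarts[15] or accelerated gradient steps[16].

Under fourth-order growth, the rate $k^{-4}$ is known for restarted accelerated methods[17], and for Nesterov's differential equation under a flatness condition[18]. A specially designed step-size rule can even make gradient descent converge nearly linearly[19].

The results here use the standard Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad t_k:=\frac{g_{k+1}^Td_k}{g_k^Td_k}\le\sigma, \tag{3}$$

with $0<\delta<\sigma<1$ and $\delta\le\frac12$. The strong conditions require $|t_k|\le\sigma$. A step is called **short** if

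$$\tau\le t_k\le\Lambda\tau \tag{4}$$

and $\alpha_k$ is the smallest positive step with that value of $t_k$. The values $t_k$ may be chosen in any way, even with full knowledge of $f$. A constant $t_k$ gives the Curry–Altman rule[20], and the search becomes exact as $\tau\to0$.

Theorem 2 shows that sufficiently accurate short steps can confine hAO to the pace of fixed-step gradient descent. It applies near any isolated stationary point that is a local minimizer with singular, nonzero Hessian, for an open set of starting points and a suitable $\Lambda>1$. The function is given in advance, and the bound holds for all step sequences satisfying Eq. 4.

Theorems 3 and 4 concern the family

$$f(y,z)=\tfrac12\|y\|^2+p(z), \tag{5}$$

where $y$ and $z$ have any positive dimensions and $p$ is a convex, positive definite, homogeneous quartic. The Extended Tridiagonal-1 function

$$\sum_{i=1}^m\left[(x_{2i-1}+x_{2i}-3)^2+(x_{2i-1}-x_{2i}+1)^4\right]$$

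takes this form with $p=\frac14\sum z_i^4$. The substitution is $y_i=\sqrt2(x_{2i-1}+x_{2i}-3)$, $z_i=\sqrt2(x_{2i-1}-x_{2i}+1)$. It is a similarity, so it preserves all the methods and step rules above.

To the author's knowledge, neither the lower bound nor the $k^{-4}$ rate for unrestarted FR and DY on this family has appeared before.

## HYBRID CG ALGORITHM AND DESCENT PROPERTY

**Algorithm:**

Step 1: Choose $x_0$ and put $d_0=-g_0$, $k=0$.

Step 2: Stop if $g_k=0$. Otherwise choose $\alpha_k$ by the line search and form $x_{k+1}$.

Step 3: Compute $d_{k+1}$ from Eq. 1 and 2, increase $k$ and return to step 2.

Only infinite runs need be considered. Put

$$s_k=-g_k^Td_k,\qquad u_k=d_k/s_k,\qquad a_k=\alpha_ks_k,\qquad D_k=f_k-f_{k+1}.$$

Then $x_{k+1}=x_k+a_ku_k$, $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=-t_k$. The first part of the next lemma is the argument of [2,4,7], written to cover all six branches.

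**Lemma 1:** For any steps, $s_k>0$ and

$$\|u_k\|^2\le w_k^2\|u_{k-1}\|^2+1/G_k. \tag{6}$$

If all $t_j\ge0$, the third denominator in Eq. 2 always attains the maximum, and

$$u_k=\frac{w_ku_{k-1}-g_k/G_k}{1+w_kt_{k-1}}. \tag{7}$$

**Proof:** Assume $s_{k-1}>0$. The denominator is $M=\max\{G_{k-1},(1-t_{k-1})s_{k-1},s_{k-1}\}$. Since $0\le w_k\le1$, for either sign of $t_{k-1}$,

$$s_k=G_k\,\frac{M+w_kt_{k-1}s_{k-1}}{M}\ge\frac{G_ks_{k-1}}{M}>0.$$

Hence $u_k+g_k/s_k=\rho u_{k-1}$, where $\rho=\beta_ks_{k-1}/s_k\in[0,w_k]$. Squaring gives $\|u_k\|^2=\rho^2\|u_{k-1}\|^2+2/s_k-G_k/s_k^2$, which implies Eq. 6.

If all $t_j\ge0$, the formula for $s_k$ gives $s_j\ge G_j$ for all $j$. Thus $M=s_{k-1}$ and $s_k=(1+w_kt_{k-1})G_k$, which gives Eq. 7. ∎

**Theorem 1:** Let $f$ be convex and differentiable, with bounded level set $\Omega=\{f\le f_0\}$. Let its gradient be $L$-Lipschitz on the points within distance $\operatorname{diam}\Omega$ of $\Omega$. Put $\psi_j=\min_{i\le j}G_i$. Under Eq. 3, for each $k$, at least two thirds of the indices $j<k$ satisfy

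$$D_j\ge\frac{\delta(1-\sigma)}{4L}\,\psi_j. \tag{8}$$

**Proof:** Let $Z_j=\psi_j\|u_j\|^2$. Then $Z_0=1$, and Eq. 6 gives $Z_{j+1}\le w_{j+1}^2Z_j+1\le Z_j+1$.

The Wolfe conditions give $a_j\le D_j/\delta$ and $1-\sigma\le La_j\|u_j\|^2$. The standard inequality for smooth convex functions,

$$f_{j+1}\ge f_j-a_j+\|g_{j+1}-g_j\|^2/(2L),$$

gives $\|g_{j+1}-g_j\|^2\le2La_j$.

If Eq. 8 fails, it follows that $Z_j>4$ and $\|g_{j+1}-g_j\|^2<G_j/2$. The two gradients then make an angle below $45^\circ$, so $w_{j+1}<\frac12$ and $Z_{j+1}<Z_j-2$. Since $Z_k>0$, there are at least twice as many successes as failures. ∎

## SLOW CONVERGENCE AT SINGULAR MINIMIZERS

**Assumption:**

- (i) The function $f$ is $C^2$ near $x^*$, which is a local minimizer and an isolated stationary point.
- (ii) The Hessian $A=\nabla^2f(x^*)$ is singular and nonzero.

Multiplying $f$ by a positive constant does not change the iterates, so let the largest eigenvalue of $A$ be 1. Let $\lambda$ be its smallest nonzero eigenvalue and $Q$ the orthogonal projector onto its kernel.

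As in Akaike's study of steepest descent[21], the iteration is examined modulo scaling. A *state* is a pair $(g,u)$ with $g^Tu=-1$ and $Qg\ne0$. It is identified with $(cg,u/c)$ for $c>0$ and normalized by $\|Qg\|=1$. Put

$$G=\|g\|^2,\qquad W=u^TAu,\qquad S=GW,\qquad q=-g^TQu,\qquad H=-S-g^TAu.$$

By Eq. 7, a short step with the Hessian frozen at $A$ is the *model step*

$$g'=g+(1-t)\frac{Au}{W},\qquad u'=\frac{wu-g'/G'}{1+wt},\qquad w=1-\max\{0,\cos\angle(g,g')\}, \tag{9}$$

with $t\in[\tau,\Lambda\tau]$. Primes denote values at the new state. The model step leaves $Qg$ unchanged, so $G\ge1$ along a model run. Positivity of $H$ will keep consecutive gradients at an obtuse angle, and hence keep $w=1$.

Let $J$ be a nonempty compact subset of $(0,\infty)$ that omits $(1+\sqrt5)/2$. Let $\mathcal S$ be the compact set of states $(g,-g/G)$ with

$$g=e+Te',\qquad T\in J,\qquad Ae=0,\qquad Ae'=e',\qquad \|e\|=\|e'\|=1.$$

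**Lemma 2:** There is $h_1=h_1(J,\Lambda)>0$ with the following property for all sufficiently small $\tau$. Every model run from $\mathcal S$ reaches, at some index $k_1\le1/\tau$, a state with $H\ge h_1$ and $G\le\exp(5/\tau)$. Moreover, $g_k^Tg_{k+1}<0$ for $2\le k<k_1$.

**Proof:** The run stays in the plane of $e,e'$. Write $g=(1,\xi)$ and $u=(-q,(q-1)/\xi)$. Then

$$\xi'=\xi\,\frac{q-t}{q-1},\qquad q'=\frac{wq+1/G'}{1+wt},\qquad H=q(1-q)-\frac{(1-q)^2}{\xi^2}. \tag{10}$$

Initially $\xi_0=T$ and $q_0=1/(1+T^2)$. Uniformly in $T\in J$,

$$\xi_1=\frac{-1+t_0(1+T^2)}{T},\qquad w_1=1-Tt_0+O(\tau^2),\qquad \frac1{G_1}=\frac{T^2(1+2t_0)}{1+T^2}+O(\tau^2).$$

Therefore

$$q_1=1-t_0\,\frac{1+T-T^2}{1+T^2}+O(\tau^2).$$

The coefficient of $t_0$ does not vanish on $J$, so $|\xi_2|$ has exact order $1/\tau$.

**Case I:** $T>(1+\sqrt5)/2$. Here $q_1>1$, so $\xi_2$ has the sign of $\xi_1$. As $\tau\to0$, both $w_2$ and $q_2$ tend to $1-(1+T^2)^{-1/2}$. Hence $H_2$ is bounded away from zero and $G_2=O(\tau^{-2})$. Take $k_1=2$.

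**Case II:** $T<(1+\sqrt5)/2$. Here $\xi_1\xi_2<-1$, so $w_2=1$ and $\tau/2\le1-q_2\le3\Lambda\tau$. As long as $k\ge2$ and $0<1-q_k\le\frac14$, Eq. 10 gives inductively

$$\xi_k\xi_{k+1}<-1,\qquad |\xi_k|\le|\xi_{k+1}|\le\frac{|\xi_k|}{1-q_k},\qquad \frac\tau2\le q_k-q_{k+1}\le\Lambda\tau.$$

Thus $(k-1)\tau/2\le1-q_k\le(k+1)\Lambda\tau$ up to $k_1=\lfloor1/(8\Lambda\tau)\rfloor$. For small $\tau$ this gives $H_{k_1}\ge1/(32\Lambda)$ and

$$|\xi_{k_1}|\le|\xi_2|\,\frac{(2/\tau)^{k_1-2}}{(k_1-2)!}\le|\xi_2|\exp(2/\tau).\qquad∎$$

**Choice of constants:** If $\lambda=1$, take any $J$ and any $\Lambda>1$, and put $\bar\Lambda=\Lambda$. If $\lambda<1$, take $J=\{2\}$ and $\bar\Lambda=2$. Set

$$K=2\log(16/\lambda),\qquad c_1=\exp(-34\bar\Lambda(K+1)).$$

Fix $h>0$ with $h^{1/4}\le c_1\lambda/24$ and $h^{3/4}<h_1(J,\bar\Lambda)$. If $\lambda<1$, now put $\Lambda=1+h/2$, which depends only on $\lambda$. Finally take $\tau$ sufficiently small, and put

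$$n_1=\lceil K/\tau\rceil,\qquad R=h^{-3n_1}>\exp(5/\tau).$$

Let $u_\perp$ be the part of $Qu$ orthogonal to $Qg$. The trapping region is

$$\mathcal K=\{(g,u):\ H\ge h^{3/4},\ \ G\le R,\ \ \|u_\perp\|\le1\}.$$

**Lemma 3:** The set $\mathcal K$ is compact. Every model run from $\mathcal K$ is defined forever and satisfies $g_k^Tg_{k+1}<0$ for all $k$. There is an $N$, independent of the run, such that its states with $k\ge N$ lie in the interior of $\mathcal K$.

**Proof:** *One step.* Suppose $H\ge h$, so that $W>0$. The vector $\hat g=g+Au/W$ satisfies $g^T\hat g=-H/W$. Hence

$$(G+\|\hat g\|^2)W+2H=\|Au\|^2/W\le1.$$

The Cauchy–Schwarz inequality gives $H^2\le S\cdot\|\hat g\|^2W\le S$. Also $g'=tg+(1-t)\hat g$ and $\|g'-g\|^2W\ge(1-t)^2\lambda$. Consequently

$$h^2\le S\le1,\qquad G'\le1/W\le h^{-2}G,\qquad (G+G')W\ge\lambda/4. \tag{11}$$

Moreover, $-Wg^Tg'=(1-t)H-tS>0$ for small $\tau$. Thus $w=1$ and $u_\perp'=u_\perp/(1+t)$.

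From $g'=G'(u-(1+t)u')$ one obtains $H'=-G'u^TAu'+tS'$. In addition,

$$(1-t)\frac{u^TAu'}{W}=(g'-g)^Tu'=-\frac{t-g^Tg'/G'}{1+t}.$$

Combining these relations yields the identity

$$H'=\frac{H}{1+t}+\frac{t\,(G'W-S)}{1-t^2}+tS'. \tag{12}$$

Let $F=g^TA^+g$, where $A^+$ is the pseudoinverse, so that $G-1\le F\le G/\lambda$. Since $g^T(I-Q)u=q-1$,

$$(q-1)^2\le FW\le\frac1\lambda,\qquad q'=\frac{q+1/G'}{1+t},\qquad F'=F+\frac{(1-t)(2q-1-t)}{W}. \tag{13}$$

In particular, $W\le1$ and $|q|\le2/\lambda$ on the closed set $\mathcal K$. Hence $u$ is bounded there and $\mathcal K$ is compact.

Now take a run from $\mathcal K$ and assume inductively that $H_j\ge h$ for $j\le k$.

*Bound on the gradient.* Fix $j\le k+1$. Let $i\le j$ be the last index with $G_i\le8/\tau$, or $i=0$ if there is none. For $i<l\le j$, Eq. 13 gives

$$q_l-\tfrac18\le\frac{q_{l-1}-\frac18}{1+t_{l-1}}.$$

Since $(1+\tau)^{n_1}\ge16/\lambda$, it follows that $q_l\le\frac14$ whenever $i+n_1\le l<j$. For these $l$,

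$$F_{l+1}\le F_l-G_l/4\le(1-\lambda/4)F_l.$$

Using Eq. 11 for the first $n_1$ steps after $i$ gives

$$G_j\le1+\lambda^{-1}h^{-2n_1}G_i\,(1-\lambda/4)^{\max\{0,\,j-i-n_1\}}. \tag{14}$$

For small $\tau$, $h^{-n_1}>16/(\lambda\tau)$. Hence $G_j\le R^2$ always, and $G_j<R$ once $j$ exceeds a number independent of the run.

*Effect of varying $t_j$.* Put $\theta=1-\Lambda\tau$. Iterating Eq. 12 gives

$$H_{k+1}\ge\theta^{k+1}H_0+\tau\sum_{j=0}^k\theta^{k-j}G_{j+1}W_j+\Sigma-2\Lambda^2\tau^2, \tag{15}$$

where $\Sigma=\sum_{j=0}^k\theta^{k-j}t_j(S_{j+1}-S_j)$.

If $\lambda<1$, write $t_j=\tau+(t_j-\tau)$. Summation by parts gives $\sum\theta^{k-j}(S_{j+1}-S_j)\ge-1$, and each difference is at least $-1$. Therefore

$$\Sigma\ge-\tau-(\Lambda-1)=-\tau-h/2.$$

If $\lambda=1$, then $A=I-Q$, and

$$g'^TAu=q-t,\qquad g'^TAg'=G'-1,\qquad G'W=S+2(1-t)(q-1)+(1-t)^2.$$

Expanding $W'$ gives $(1+t)^2S'=S+2t(1-q)+t^2-1/G'$. Here $0\le q\le2$, $0\le q'\le3$ and $1/G'=q'-q+tq'$. Hence

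$$t(S'-S)\ge-\Lambda\tau(1/G'+4t)\ge-\Lambda\tau(q'-q+7\Lambda\tau).$$

Summation by parts now gives $\Sigma\ge-10\Lambda\tau$.

In both cases the last two terms of Eq. 15 total at least $-h$ when $\tau$ is small.

*Recovery of $H$.* Note that $\theta^{17n_1}\ge c_1$. If $k+1<17n_1$, Eq. 15 gives $H_{k+1}\ge c_1h^{3/4}-h\ge h$.

Otherwise, let $b$ of the last $17n_1$ steps satisfy $G_{j+1}\ge h^{1/2}G_j$. Multiply the ratios $G_{j+1}/G_j$ over all $17n_1$ steps. Eq. 11 and $1\le G_j\le R^2$ give

$$h^{6n_1}=R^{-2}\le h^{-2b+(17n_1-b)/2}.$$

Thus $b\ge n_1\ge1/\tau$. At each of these $b$ steps, Eq. 11 gives $G_{j+1}W_j\ge\lambda h^{1/2}/8$. By Eq. 15,

$$H_{k+1}\ge c_1\lambda h^{1/2}/8-h\ge2h^{3/4}.$$

This closes the induction. After a number of steps independent of the run, all three inequalities defining $\mathcal K$ are strict. ∎

**Theorem 2:** Suppose assumptions (i)-(ii) hold. Let $\Lambda>1$ be arbitrary if $\lambda=1$, and let it be the number $\Lambda(\lambda)>1$ chosen above otherwise. For every sufficiently small $\tau>0$ there are a constant $\Gamma$ and an open set $X$, with $x^*$ in its closure, such that every hAO run from $X$ with short steps has these properties:

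(a) It satisfies the strong Wolfe conditions for all $\delta\le\frac12$ and $\sigma\ge\Lambda\tau$. It converges to $x^*$, and $\beta_k^{hAO}=\beta_k^{CD}$ for $k\ge3$.

(b) For all $k$,

$$\|g_k\|\le\Gamma\|Qg_k\|,\qquad \|x_{k+1}-x_k\|\le\Gamma\|Qg_k\|,\qquad D_k\le\Gamma\|Qg_k\|^2. \tag{16}$$

(c) The ratio $(f_{k+1}-f(x^*))/(f_k-f(x^*))$ tends to 1. If $f$ is $C^4$, then $\|x_k-x^*\|\ge ck^{-1/2}$ for some $c>0$ and all $k\ge1$.

If $\lambda=1$, any $J$ may be fixed before $\tau$ is chosen. Then $X$ contains every $x_0$ sufficiently near $x^*$ with $\|(I-Q)g_0\|/\|Qg_0\|\in J$.

**Proof:** Model runs from $\mathcal S$ have $u_\perp=0$. By Lemmas 2 and 3, they all lie in the interior of $\mathcal K$ at a common index $N'$.

Call a run *perturbed* if its $k$th step uses a symmetric matrix $B_k$ in place of $A$ in Eq. 9, including in $W$, where $\|B_k-A\|\le\eta$. The step depends continuously on the state, on $t$ and on $B_k$. The sets $\mathcal S$, $\mathcal K$ and $[\tau,\Lambda\tau]$ are compact. Hence, for small $\eta$:

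- Perturbed runs starting within $\eta$ of $\mathcal S$ are in $\mathcal K$ after $N'$ steps.
- Perturbed runs starting in $\mathcal K$ are back in $\mathcal K$ after $N$ steps.

The same compactness argument preserves the obtuse angles in Lemmas 2 and 3, and keeps $\|g\|$, $\|u\|$ and $1/W$ uniformly bounded at all intermediate normalized states. These properties therefore hold forever. Decrease $\eta$ so that also $\eta\|u\|^2\le\tau W/10$ at all these states.

Choose a closed ball about $x^*$ on which $\|\nabla^2f-A\|\le\eta$, and on which $x^*$ is the only stationary point and the only minimizer. Let $X$ consist of the interior points at which $f$ is below its minimum on the boundary and the initial state is at distance less than $\eta$ from $\mathcal S$. This set is open. Minimizing $f(x)-v^Tx$ over the ball shows that every small vector $v$ is the gradient at some point near $x^*$. Hence $x^*$ is in the closure of $X$. When $\lambda=1$, every gradient whose ratio lies in $J$ gives a state in $\mathcal S$, which proves the final assertion.

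For a run from $X$, the slope along each search ray reaches zero before the ray leaves the ball. Thus short steps exist and stay in the ball. The run is a perturbed run, with $B_k$ the mean Hessian on the $k$th segment and

$$a_k=(1-t_k)/(u_k^TB_ku_k).$$

The bounds on the normalized states show that $\|g_k\|/\|Qg_k\|$ and $\|u_k\|\,\|Qg_k\|$ are bounded. They also show that $a_k/\|Qg_k\|^2$ lies between positive constants. Along the segment, $u_k^T\nabla^2f\,u_k$ is within a factor $1\pm\tau/10$ of $u_k^TAu_k$, so

$$a_k\ge D_k\ge a_k\left(1-\frac{(1-\tau)(1+\tau/10)}{2(1-\tau/10)}\right)\ge\frac{a_k}{2}.$$

This proves Eq. 16 and the Wolfe conditions. It also gives $\sum G_k<\infty$, so $x_k\to x^*$. The obtuse angles and Lemma 1 give $\beta_k^{hAO}=\beta_k^{CD}$ for $k\ge3$.

For (c), take $x^*=0$ and $f(0)=0$. For each fixed $s>0$,

$$0\le f(x_k-sQg_k)=f_k-(s-o(1))\|Qg_k\|^2.$$

Hence $\|Qg_k\|^2=o(f_k)$, and Eq. 16 gives $f_{k+1}/f_k\to1$.

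If $f$ is $C^4$, minimality forces the cubic Taylor term to vanish on $\ker A$. By polarization, so does the corresponding trilinear form. Therefore

$$\|Qg_k\|\le C\|x_k\|\,\|(I-Q)x_k\|+C\|x_k\|^3,\qquad \lambda\|(I-Q)x_k\|\le\|g_k\|+C\|x_k\|^2.$$

With Eq. 16, these give $\|Qg_k\|=O(\|x_k\|^3)$ and then $\|x_{k+1}-x_k\|=O(\|x_k\|^3)$. Thus $\|x_k\|^{-2}$ has bounded increments. ∎

## COMPARISON WITH THE FR AND DY METHODS

In this section $f$ is given by Eq. 5. The letters $C,c$ denote positive constants independent of $k$ and $\varepsilon$. On $\{f\le f_0\}$, homogeneity gives

$$g^Tx=4f-\|y\|^2,\qquad \|x\|^2+\|\nabla^2p\|\le Cf^{1/2},\qquad \|\nabla p\|^2\le Cf^{3/2},\qquad cf^{3/2}\le\|g\|^2\le Cf. \tag{17}$$

**Theorem 3:** From every starting point, FR and DY with any strong Wolfe steps having $\sigma\le0.01$ satisfy $f_k=O(k^{-4})$. They reach $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2/5})$ iterations.

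**Proof:** Put $v_k=d_k/G_k$ for FR and $v_k=d_k/s_k$ for DY. Let $v_{-1}=0$, $V_k=\|v_k\|^2$ and $r_k=-g_k^Tv_k$. In both methods,

$$v_k=v_{k-1}-b_k\frac{g_k}{G_k},\qquad V_k=V_{k-1}+\frac{b_k(2r_k-b_k)}{G_k}. \tag{18}$$

For FR, $b_k=1$ and $|r_k-1|\le\sigma r_{k-1}$, so $|r_k-1|\le1/99$, as in Al-Baali[22]. For DY, $r_k=1$ and $b_k=1-t_{k-1}$, with $b_0=1$. In both cases $2r_k-b_k\in[0.97,1.03]$. In this proof, write the step as $x_{k+1}=x_k+a_kv_k$.

*Decrease in one step.* Let $\phi(s)=f(x_k+sa_kv_k)$. Then $\phi''$ is a nonnegative polynomial of degree at most two. The two-point Gauss rule on $[0,1]$ is exact for cubics, and both its nodes exceed $0.2113$. Hence

$$D_k=-\phi'(1)+\int_0^1s\phi''(s)\,ds\ge a_kr_k\bigl(t_k+0.2113(1-t_k)\bigr)\ge a_k/5.$$

Let $v_k^y$ be the $y$-part of $v_k$. Since $f\le f_k$ on the segment, the curvature condition and Eq. 17 give

$$1\le CD_k\bigl(\|v_k^y\|^2+f_k^{1/2}V_k\bigr). \tag{19}$$

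It follows that $f_k\to0$. Otherwise $G_k\ge c$, so $V_k=O(k)$ and $D_k\ge c/k$, which is not summable.

By induction, $y_k$ and $v_k^y$ are multiples of $y_0$. Therefore

$$\|y_k\|\,\|v_k^y\|=|y_k^Tv_k^y|\le r_k+\|\nabla p(z_k)\|V_k^{1/2}.$$

Multiplying Eq. 19 by $G_k=\|y_k\|^2+\|\nabla p(z_k)\|^2$ and using Eq. 17 gives

$$G_k\le CD_k\bigl(1+f_k^{3/2}V_k\bigr). \tag{20}$$

*Exclusion of jamming.* The aim is to bound $f_k^{3/2}V_k$. Use an energy with a position–direction cross term, a device familiar from inertial methods[18]:

$$E_k=f_kV_{k-1}+0.26\,x_k^Tv_{k-1},\qquad \tilde E_k=f_kV_k+0.26\,x_k^Tv_k.$$

By Eq. 17 and 18, and since $\|y_k\|^2\le G_k$,

$$\tilde E_k-E_k\le b_k\left(0.26-0.01\frac{f_k}{G_k}\right)\le\min\left\{1,\frac{2G_k}{f_k}\right\}. \tag{21}$$

Also,

$$E_{k+1}-\tilde E_k=(0.26a_k-D_k)V_k\le0.3D_kV_k. \tag{22}$$

Since $0.26|x_k^Tv_k|\le f_kV_k/10+Cf_k^{-1/2}$, Eq. 21 gives

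$$f_kV_k\le\tfrac{10}9E_k+Cf_k^{-1/2}. \tag{23}$$

For large $k$, Eq. 20-23 and $f_k\to0$ yield

$$E_{k+1}\le E_k+\frac{D_k}{f_k}\bigl(0.36f_kV_k+C\bigr)\le E_k+\frac{D_k}{f_k}\bigl(0.4E_k+C'f_k^{-1/2}\bigr).$$

If $B\ge10C'$ and $E_k\le Bf_k^{-1/2}$, then

$$E_{k+1}\le Bf_k^{-1/2}\left(1+\frac{D_k}{2f_k}\right)\le Bf_{k+1}^{-1/2}.$$

Choose $B$ large enough to start this induction. Eq. 23 and 20 then give $V_k\le Cf_k^{-3/2}$ and $G_k\le CD_k$.

*Counting iterations.* Suppose $\nu$ indices satisfy $\Delta/2<f_j\le\Delta$. Over these indices, Eq. 18 gives $\sum1/G_j\le C\Delta^{-3/2}$, while $\sum G_j\le C\Delta$. The Cauchy–Schwarz inequality gives $\nu\le C\Delta^{-1/4}$. Summing over dyadic values of $\Delta$ gives $k\le Cf_k^{-1/4}$.

Finally, $\sum_{j\ge k}G_j\le Cf_k$, so $\min_{j\le2k}G_j\le Ck^{-5}$. ∎

**Theorem 4:** Let $f$ be given by Eq. 5.

(a) Every hAO run with standard Wolfe steps has $f_k=O(k^{-2})$ and reaches $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2/3})$ iterations.

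(b) Fix any $\Lambda>1$ and any $J$ as above, and let $\tau$ be sufficiently small. Let $x_0$ be sufficiently near 0, with $\|y_0\|/\|\nabla p(z_0)\|\in J$. For every line search satisfying Eq. 4, the iteration counts as $\varepsilon\to0$ are:

| Target | hAO | FR and DY |
|---|---|---|
| Objective value at most $\varepsilon$ | $\Theta(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/4})$ |
| Gradient norm at most $\varepsilon$ | $\Theta(\varepsilon^{-2/3})$ | $O(\varepsilon^{-2/5})$ |

In particular, the exponents in (a) cannot be improved for any parameters in Eq. 3, even under the strong Wolfe conditions.

**Proof:** (a) Eq. 17 gives $\psi_j\ge cf_j^{3/2}$. Each index satisfying Eq. 8 therefore increases $f_j^{-1/2}$ by at least a constant, and Theorem 1 gives $f_k=O(k^{-2})$. At least $k$ such indices lie in $[k,3k)$. Hence $ck\psi_{3k}\le f_k$, so $\psi_{3k}=O(k^{-3})$.

(b) The function is strictly convex, so every step satisfying Eq. 4 is short. Theorem 2 applies with $\lambda=1$ and $Qg=(0,\nabla p)$. Eq. 16 and 17 give $D_k\le Cf_k^{3/2}$, so $f_k^{-1/2}$ has bounded increments. Thus $f_k\ge ck^{-2}$ and $\|g_k\|\ge ck^{-3/2}$. Part (a) supplies the matching upper bounds. Theorem 3 applies to FR and DY once $\Lambda\tau\le0.01$, since its proof uses only $|t_k|\le0.01$. ∎

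## COMPARISON WITH THE PUBLISHED NUMERICAL TEST

No new computations are reported. When all $m=n/2$ blocks of Extended Tridiagonal-1 start at the same point, as in the standard test[5], a run consists of $m$ copies of a planar run. A gradient tolerance $\varepsilon$ becomes the planar tolerance $\varepsilon/\sqrt m$. The exponent $2/3$ in Theorem 4 therefore corresponds to an iteration count of order $m^{1/3}$.

Table 1 reproduces the counts in [4]. Its first row is Generalized Tridiagonal-1 with $n=2$, which is the same function with $m=1$.

Table 1: Published iteration counts ($\delta=10^{-4}$, $\sigma=0.9$)

| $m$ | FR | DY | hAO | hAO$/m^{1/3}$ |
|---|---|---|---|---|
| 1 | 43 | 37 | 683 | 683.0 |
| 250 | 49 | 269 | 4337 | 688.5 |
| 500 | 49 | 269 | 5467 | 688.8 |
| 2500 | 93 | 269 | 9353 | 689.1 |

The last column varies by less than 1%, so the published hAO runs display the worst-case exponent. This agreement is evidence only. Their line search is not known to satisfy Eq. 4, their starting point is not shown to lie in $X$, and Theorem 3 does not cover $\sigma=0.9$.

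## CONCLUSION

Under assumptions (i)-(ii), no fixed strong Wolfe tolerance guarantees linear convergence of the five-term method. For $C^4$ functions, none guarantees a distance of order smaller than $k^{-1/2}$. On the family in Eq. 5 this bound is sharp, while FR and DY with $\sigma\le0.01$ achieve at least twice the exponent.

The results concern exponents: the constant $\Gamma$ from the proof is very large, and the size of $X$ is not estimated. The lower bound relies on the damping in Eq. 7, which comes from the third denominator. Whether the four-term method of Jian *et al.*[7] avoids slow convergence under short steps remains open.

## SIGNIFICANCE STATEMENT

A hybrid CG formula need not inherit the speed of its components. This study identifies a sixth, unlisted branch of the five-term method and proves that slightly short steps can hold the method in that branch permanently. On one of the method's own test functions, this costs an acceleration that FR and DY retain under the same line search.
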